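# A SHORT PROOF OF STRONG CONSISTENCY FOR SURROGATE DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhang, Zhu, and Zhu (2014) gave the almost sure rate $o(p\log n/\sqrt n)$ for cumulative slicing estimation with $p$ error-prone predictors. We give a short proof that needs no U-statistics: up to an error controlled by the empirical distribution of the response, the estimator is built from the blocks of a sample covariance operator. We assume bounded fourth moments, uniform eigenvalue bounds, $O(p)$ surrogates, nested samples and predictors, and that $p\log n/\sqrt n$ is bounded. If the calibration matrix is estimated, the auxiliary sample size replaces $n$. The factor $\log n$ can be lowered to $(\log n)^\alpha$ for any $\alpha>1/2$. We also show that the accompanying normality theorem is incorrect as printed, and prove a corrected version under eighth moments, an eigenvalue gap and a Lindeberg condition.

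*Key words and phrases:* Covariance operator, cumulative slicing, diverging dimension, maximal inequality, measurement error.

## 1. Introduction

Suppose that a response $Y$ depends on $X\in\mathbb R^p$ only through $B^\tau X$, where the columns of $B$ span the central subspace $\mathcal S_{Y|X}$, and that in place of $X$ one observes
$$W=\Gamma X+\delta. \tag{1.1}$$
Here $\Gamma$ is a nonrandom $r\times p$ matrix with $r\ge p$, the error $\delta$ is independent of $(X,Y)$, and $E(X)=0$, $E(\delta)=0$. Carroll and Li (1992) based dimension reduction on the surrogate predictors
$$U=LW,\qquad L=\Sigma_{XW}\Sigma_W^{-1}, \tag{1.2}$$
where $\Sigma$ denotes a covariance matrix. Zhang, Zhu, and Zhu (2014), henceforth ZZZ, combined these surrogates with the cumulative slicing estimator of Zhu, Zhu, and Feng (2010). Their Theorem 1, which we regard as the main result, gives an almost sure rate of convergence as $p$ diverges. Its proof passes through a U-statistic of order three, its Hájek projection, a variance bound for the degenerate remainder, a reverse martingale inequality, and a separate strong law for the projection.

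Later work has other aims. Portier (2016) studied cumulative slicing through weak convergence of empirical processes. Wang, Yu, and Zhu (2021) obtained high-dimensional rates in probability, and Liu, Zhang, and Li (2026) sharpened them for sub-Gaussian predictors using U-statistics and the Chernoff method. Mai et al. (2023) used U-statistics to prove a concentration inequality for a related matrix. We know of no other proof of the almost sure rate for the surrogate estimator under fourth moments.

Our proof has two ingredients. First, replacing the empirical distribution of $Y$ by the true one in the outer average turns the kernel matrix into the square of a sample cross-covariance operator, at a cost that can be read off in one line. Second, one maximal inequality controls all the sample covariances together. Describing dependence by a cross-covariance operator is a familiar idea; see Fukumizu, Bach, and Jordan (2009), and the feature maps in Liu, Zhang, and Li (2026). Dyadic blocking is classical, and ZZZ use it too. What we add is the reduction of the whole theorem to these two facts.

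We keep the moment and eigenvalue conditions of ZZZ, and cover their range $p=o(\sqrt n/\log n)$. We also state some conventions that they leave implicit, chiefly that the samples and the predictors are nested as $n$ grows. Their Theorem 2, on asymptotic normality, cannot be proved as printed, so we prove a corrected form of it.

Section 2 defines the estimators and states the results. Section 3 gives examples that explain the conventions and the corrections, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

### 2.1. Rationale of the proof

We write $\|\cdot\|$ for the norm of a vector and for the Frobenius (Hilbert–Schmidt) norm of an operator, $\|\cdot\|_{op}$ for the operator norm, and $x\otimes z$ for the operator $f\mapsto x\langle z,f\rangle$. Let $F$ be the distribution function of $Y$, and put
$$V(y)=\mathrm{cov}(W,\mathbf 1\{Y\le y\}),\qquad V=\int V(y)V^\tau(y)\,dF(y),\qquad M=LVL^\tau .$$
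The target of estimation is $\Sigma_U^{-1}M$. (Display (2.5) of ZZZ includes the factor $\Sigma_U^{-1}$ in $M$. We follow the usage in their theorems and proofs.)

Regard $\phi=\mathbf 1\{Y\le\cdot\}-F(\cdot)$ as a random element of $L^2(F)$. It has mean zero and norm at most one. The cross-covariance operator $C=E(W\otimes\phi)$ has adjoint $C^*t=t^\tau V(\cdot)$. This and the Cauchy–Schwarz inequality give
$$V=CC^*,\qquad \|C\|_{op}^2\le\lambda_{\max}(\Sigma_W). \tag{2.1}$$

### 2.2. Estimation procedure

#### 2.2.1. $L$ is known

Let $(w_j,y_j)$, $j=1,\dots,n$, be independent copies of $(W,Y)$. Write $E_n$ for the sample average, $F_n$ for the empirical distribution function of the $y_j$, and $\tilde w_j=w_j-E_n(W)$. Put
$$\Sigma_{W,n}=\frac1n\sum_j\tilde w_j\tilde w_j^\tau,\qquad V_n(y)=\frac1n\sum_j\tilde w_j\mathbf 1\{y_j\le y\},\qquad V_n=\int V_n(y)V_n^\tau(y)\,dF_n(y).$$
The estimator is $\Sigma_{U,n}^{-1}M_n$, where $\Sigma_{U,n}=L\Sigma_{W,n}L^\tau$ and $M_n=LV_nL^\tau$.

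For the analysis, let $C_n=n^{-1}\sum_j\tilde w_j\otimes\phi_j$ be the sample cross-covariance of $W$ and $\phi$, and let $\kappa_n=\sup_y|F_n(y)-F(y)|$. The factorization (2.1) nearly holds in the sample.

**Proposition 1.** *There are numbers $d_{jl}$, depending on the sample only through $y_1,\dots,y_n$, such that $|d_{jl}|\le\kappa_n$ and*
$$V_n-C_nC_n^*=n^{-2}\sum_{j,l}d_{jl}\,\tilde w_j\tilde w_l^\tau. \tag{2.2}$$
*In particular, $\|V_n-C_nC_n^*\|\le\kappa_n\,\mathrm{tr}(\Sigma_{W,n})$.*

#### 2.2.2. $L$ is unknown

An auxiliary sample of size $m\le n$, with $m\to\infty$, provides $L_m=\Sigma_{XW,m}\Sigma_{W,m}^{-1}$ in one of two ways.

*Validation data* are $m$ independent copies of $(X,W)$. Then $\Sigma_{XW,m}$ and $\Sigma_{W,m}$ are the sample covariances.

*Replication data*, for $\Gamma=I_p$, are $m$ independent copies of $(W',W'')=(X+\delta',X+\delta'')$, where $\delta',\delta''$ are independent copies of $\delta$, independent of $X$. Then $\Sigma_{W,m}$ is the average of the sample covariances of $W'$ and $W''$, and
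$$\Sigma_{XW,m}=\Sigma_{W,m}-\tfrac12E_m[(W'-W'')(W'-W'')^\tau].$$

These are the estimators (2.10) and (2.12) of ZZZ. In both cases, $\Sigma_{U,mn}=L_m\Sigma_{W,n}L_m^\tau$ and $M^*_{mn}=L_mV_nL_m^\tau$.

### 2.3. Asymptotic results

Throughout, $r=O(p)$, and bounds are uniform in $p$. The conditions of ZZZ are the following.

(A1) The coordinates of $X$ and $\delta$ have bounded fourth moments.

(A2) $\lambda_{\max}(LL^\tau)$ and $\lambda_{\max}(\Sigma_W)$ are bounded.

(A3) $\lambda_{\min}(\Sigma_X)$ and $\lambda_{\min}(\Sigma_U)$ are bounded away from zero.

When $L$ is estimated, we also take $\lambda_{\min}(\Sigma_W)$ to be bounded away from zero, as ZZZ do in Step 3 of their proof. For $r=p$ this follows from (A2) and (A3), since $\Sigma_W=L^{-1}\Sigma_U(L^{-1})^\tau$.

An almost sure statement requires a link between the data sets for different $n$. ZZZ do not specify one, although their reverse martingale argument presupposes it. We use the following link, which lets $\Gamma$ and the response change freely with $p$.

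(A0) The subjects form one i.i.d. sequence, as do the auxiliary subjects. Each subject carries infinite sequences of predictors and errors, and responses $Y^{(1)},Y^{(2)},\dots$. The model of dimension $p$ uses the first $p$ predictors, the first $r(p)$ errors, and $Y=Y^{(p)}$. The integers $r(p)$, $p=p_n$ and $m=m_n$ are nondecreasing.

**Theorem 1.** *Assume (A0)–(A3) and $r=O(p)$. Fix $\alpha>1/2$, and put $\epsilon_N=p(\log N)^\alpha/\sqrt N$.*

*(i) If $L$ is known and $\epsilon_n=O(1)$, then*
$$\|\Sigma_{U,n}^{-1}M_n-\Sigma_U^{-1}M\|=o(\epsilon_n)\quad\text{almost surely.}$$

*(ii) If $L$ is estimated from validation or replication data, $\lambda_{\min}(\Sigma_W)$ is bounded away from zero, and $\epsilon_m=O(1)$, then*
$$\|\Sigma_{U,mn}^{-1}M^*_{mn}-\Sigma_U^{-1}M\|=o(\epsilon_m)\quad\text{almost surely.}$$

The case $\alpha=1$ is Theorem 1 of ZZZ. Their linearity condition is not needed for it. They give the range of $p$ in the text rather than in the theorem, and their moment condition and proof treat $\delta$ and $W$ as $p$-dimensional. Examples 1 and 2 show that neither a link such as (A0) nor a restriction on $p$ can be omitted.

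### 2.4. Asymptotic normality

For this subsection we drop (A0) and assume the linearity condition
$$E(X\mid B^\tau X)=\Sigma_XB(B^\tau\Sigma_XB)^{-1}B^\tau X. \tag{2.3}$$
Fix $i$. Let $\lambda$ be the $i$th largest eigenvalue of $\Sigma_U^{-1}M$, with eigenvector $b$ scaled so that $b^\tau\Sigma_Ub=1$. Write $(\widehat M,\widehat\Sigma)$ for $(M_n,\Sigma_{U,n})$ or $(M^*_{mn},\Sigma_{U,mn})$, according as $L$ is known or not. Let $\hat b$ be the $i$th eigenvector of $\widehat\Sigma^{-1}\widehat M$, with $\hat b^\tau\widehat\Sigma\hat b=1$ and $\hat b^\tau\widehat\Sigma b\ge0$. We need two more conditions.

(A4) The coordinates of $X$ and $\delta$ have bounded eighth moments.

(A5) $\lambda$ is bounded away from zero and from the other eigenvalues.

For a unit vector $e$ orthogonal to $\mathcal S_{Y|X}$, put $a=\Sigma_U^{-1}e$, $u=L^\tau a$, $v=L^\tau b$, and
$$\psi=u^\tau W\Big\{\frac{g(Y)}\lambda-v^\tau W\Big\},\qquad g(Y)=\int[\mathbf 1\{Y\le y\}-F(y)]\,v^\tau V(y)\,dF(y). \tag{2.4}$$
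For validation data let $\chi=b^\tau(X-LW)W^\tau u$. For replication data let
$$\chi=\tfrac12b^\tau\{W'W''^\tau+W''W'^\tau-L(W'W'^\tau+W''W''^\tau)\}u.$$

**Theorem 2.** *Assume (2.3), (A2)–(A5) and $r=O(p)$. Then $E\psi=E\chi=0$, and the following hold.*

*(i) If $L$ is known and $p=o(n^{3/8})$, then $e^\tau\hat b=E_n(\psi)+o_P(n^{-1/2})$.*

*(ii) If $L$ is estimated, $\lambda_{\min}(\Sigma_W)$ is bounded away from zero, $\lambda_{\max}(\Sigma_X)$ is bounded, and $p=o(m^{3/8})$, then $e^\tau\hat b=E_n(\psi)-E_m(\chi)+o_P(m^{-1/2})$.*

**Corollary 1.** *Suppose that $\mathrm{var}(\psi)\to G$, and that the Lindeberg condition $E(\psi^2\mathbf 1\{|\psi|>t\sqrt n\})\to0$ holds for all $t>0$. In case (i),*
$$\sqrt n\,e^\tau\hat b\to N(0,G).$$
*In case (ii), suppose also that the two samples are independent, $m/n\to\theta$, $\mathrm{var}(\chi)\to G'$, and $\chi$ satisfies the Lindeberg condition with $m$ in place of $n$. Then*
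$$\sqrt m\,e^\tau\hat b\to N(0,\theta G+G').$$
*The Lindeberg conditions are automatic if $p=o(n^{1/4})$ in case (i), or $p=o(m^{1/4})$ in case (ii).*

This differs from Theorem 2 of ZZZ in three respects: the term $-F(y)$ in (2.4), the variance in case (ii), and the Lindeberg condition. Example 3 shows that each change is necessary.

## 3. Examples

In all three examples $\Gamma=I_p$ and $\delta=0$, so that $U=W=X$. Conditions (2.3) and (A1)–(A3) hold.

**Example 1.** Let $p=1$ and $Y=X$, where $X$ is symmetric and $P(X^2>t)=(t\log t)^{-2}$ for large $t$. Draw a fresh sample for every $n$, and put $t_n=\sqrt n\log n$.

Consider the event that one observation has its square in $(t_n,2t_n]$, while the others have squares at most $t_n$ and estimate $\Sigma_U$ and $M$ to within $o(\log n/\sqrt n)$. The requirement on the others holds with probability tending to one, so the event has probability of order $(\log n)^{-4}$. By the second Borel–Cantelli lemma it occurs infinitely often.

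On this event, the large observation raises $\Sigma_{U,n}$ by at least $(1-o(1))\log n/\sqrt n$, but changes $M_n$ by only $O(\sqrt{t_n}/n)$. As $M>0$, the rate $o(\log n/\sqrt n)$ fails.

**Example 2.** Let $Y=X_1$ be standard normal, and let the remaining predictors form independent blocks of sizes $d=2,4,8,\dots$, independent of $X_1$. The block of size $d$ is $(z_j-\bar z+\eta)_{j\le d}$. Here the $z_j$ are independent standard normals with average $\bar z$, and the independent variable $\eta$ equals $\pm\sqrt d$ with probability $1/(2d^2)$ each, and zero otherwise.

Then $\Sigma_X=I_p$ and $E\eta^4=1$. For $p\ge3$, the first $p$ predictors contain a full block with $d>p/4$, whose coordinates sum to $d\eta$. Hence $\Sigma_{U,n}$ is singular with probability at least $1-16n/p^2$. The estimator therefore need not exist when $p/\sqrt n\to\infty$.

**Example 3.** Let $p$ be even, and let $s_1,s_2$ be orthonormal vectors with entries $\pm p^{-1/2}$. Obtain $X$ from a standard normal vector by multiplying its components along $s_1$ and $s_2$ by an independent variable $R$. Take $Y=\mathrm{sign}(s_1^\tau X)$, $e=s_2$ and $i=1$.

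(a) Let $R=1$ and $c=\sqrt{2/\pi}$. Then $b=s_1$, $\lambda=c^2/8$ and $g(Y)/\lambda=Y/c$. Corollary 1 gives the limit $N(0,\pi/2-1)$. The variable in (A.8) of ZZZ leads instead to (2.4) without the term $-F(y)$, because their U-statistic omits the centering of the $w_j$. This replaces $Y/c$ by $(Y-1)/c$ and gives the incorrect variance $\pi-1$.

(b) With $R=1$ and validation data, $L_m=L$ exactly. If $m/n\to0$, then $\sqrt m\,e^\tau\hat b\to0$ in probability, whereas ZZZ assert a nondegenerate limit.

(c) Let $p=2\lfloor n^{0.3}\rfloor=o(n^{1/3})$, and let $R=p$ with probability $p^{-4}$ and $R=1$ otherwise. Conditions (A4) and (A5) hold. Since $n/p^4\to0$, with probability tending to one every sampled subject has $R=1$, so the limit is still $N(0,\pi/2-1)$. But $ER^k\to1$ for $k\le3$ and $ER^4\to2$, so $\mathrm{var}(\psi)\to\pi/2$. Thus eighth moments and $p=o(n^{1/3})$ cannot replace the Lindeberg condition.

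## 4. Concluding Remarks

Under (A0)–(A3), strong consistency of the surrogate estimator comes down to the convergence of sample covariances and of $F_n$. The same reduction yields the linear expansion in Theorem 2. We do not claim that the rate in Theorem 1 is optimal. With sub-Gaussian predictors and no measurement error, faster rates in probability are known in the spectral norm (Liu, Zhang, and Li (2026)).

## Appendix

We use two classical inequalities. The first is Doob's (1953) maximal inequality, applied to the squared norm of a partial sum: for independent centered elements $T_1,\dots,T_N$ of a separable Hilbert space,
$$P\Big(\max_{j\le N}\|T_1+\dots+T_j\|^2>t\Big)\le t^{-1}\sum_{j\le N}E\|T_j\|^2. \tag{A.1}$$
The second is the Dvoretzky–Kiefer–Wolfowitz inequality, in the form given by Massart (1990): for every $F$,
$$P(\kappa_n>t)\le2\exp(-2nt^2). \tag{A.2}$$

**Proof of Proposition 1.** Since $\sum_j\tilde w_j=0$, we have $C_n^*t=t^\tau V_n(\cdot)$. Hence
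$$V_n-C_nC_n^*=\int V_n(y)V_n^\tau(y)\,d(F_n-F)(y).$$
Expanding the product gives (2.2), with $d_{jl}$ the mass that $F_n-F$ assigns to $[\max(y_j,y_l),\infty)$. The norm of (2.2) is at most $\kappa_n(n^{-1}\sum_j\|\tilde w_j\|)^2\le\kappa_n\mathrm{tr}(\Sigma_{W,n})$. ∎

**Lemma 1.** *For each $p$, let $Z=Z^{(p)}$ be a centered element of a separable Hilbert space, obtained from $Z^{(p+1)}$ by deleting components, with $E\|Z\|^4\le cp^2$. Let $Z_1,Z_2,\dots$ be independent copies of this whole family. Suppose that $N$ and $p$ are nondecreasing in $n$, $N\to\infty$, and $\epsilon_N=O(1)$. Then, almost surely, both $E_N(Z\otimes Z)$ and the sample covariance of $Z_1,\dots,Z_N$ are within $o(\epsilon_N)$ of $E(Z\otimes Z)$ in the norm $\|\cdot\|$.*

**Proof.** Put
$$S(N,p)=\sum_{j\le N}\big(Z_j,\ Z_j\otimes Z_j-E(Z\otimes Z)\big).$$
Then $E\|S(N,p)\|^2\le c'Np^2$, and $\|S(N,p)\|$ is nondecreasing in $p$.

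Group together the indices $n$ for which $2^k\le Np^2<2^{k+1}$. If this group is not empty, let $(N_k,p_k)$ be the value of $(N,p)$ at its last index. Throughout the group,
$$\|S(N,p)\|\le\max_{j\le N_k}\|S(j,p_k)\|.$$
Choose $\beta\in(1,2\alpha)$. By (A.1), the square of this maximum exceeds $2^kk^\beta$ with probability at most $2c'k^{-\beta}$, which is summable in $k$. Since $p\le N$ eventually, $k=O(\log N)$. The Borel–Cantelli lemma now gives, almost surely,
$$\|S(N,p)\|/N=O\big(p(\log N)^{\beta/2}/\sqrt N\big)=o(\epsilon_N).$$
Finally, centering at the sample mean changes $E_N(Z\otimes Z)$ by an operator of norm $\|E_NZ\|^2=o(\epsilon_N^2)=o(\epsilon_N)$. ∎

**Proof of Theorem 1.** Let $\epsilon=\epsilon_n$ in case (i) and $\epsilon=\epsilon_m$ in case (ii). As $m\le n$, we have $\epsilon_n=O(\epsilon)$ in both cases. Write $A_n\approx A$ if $\|A\|_{op}=O(1)$ and $\|A_n-A\|=o(\epsilon)$ almost surely.

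Because $\epsilon$ is bounded, $A_n\approx A$ implies $\|A_n-A\|_{op}\to0$. The identities
$$A_nD_n-AD=A_n(D_n-D)+(A_n-A)D,\qquad A_n^{-1}-A^{-1}=-A_n^{-1}(A_n-A)A^{-1} \tag{A.3}$$
then show that $\approx$ is preserved by products, and by inversion when $\|A^{-1}\|_{op}=O(1)$. It is also preserved by adjoints. By (A2) and (A3), it therefore suffices to show that $\Sigma_{W,n}\approx\Sigma_W$, $V_n\approx V$ and, in case (ii), $L_m\approx L$.

*Step 1.* We show that $\Sigma_{W,n}\approx\Sigma_W$ and $C_n\approx C$. Let $\phi^{(q)}$ be the element $\phi$ formed from $Y^{(q)}$, and apply Lemma 1 to
$$Z=(X,\delta,\phi^{(1)},\dots,\phi^{(p)}).$$
This family is nested by (A0). Since $\|Z\|^2\le\|X\|^2+\|\delta\|^2+p$, condition (A1) gives $E\|Z\|^4=O(p^2)$.

The inequality $\Gamma\Sigma_X\Gamma^\tau\le\Sigma_W$ shows that $\|\Gamma\|_{op}$ is bounded. Thus $(W,\phi)$ is the image of $Z$ under a linear map of bounded norm, and its sample covariance also has error $o(\epsilon)$. Two of the blocks of that sample covariance are $\Sigma_{W,n}$ and $C_n$. Their targets are bounded, by (A2) and (2.1).

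*Step 2.* We show that $V_n\approx V$. By (A.2) and the Borel–Cantelli lemma, $\kappa_n\le\sqrt{\log n/n}$ eventually, almost surely. By Step 1, $\mathrm{tr}(\Sigma_{W,n})\le r\|\Sigma_{W,n}\|_{op}=O(p)$. Proposition 1 then gives
$$\|V_n-C_nC_n^*\|=O\big(p\sqrt{\log n/n}\big)=o(\epsilon),$$
and $C_nC_n^*\approx CC^*=V$ by Step 1.

*Step 3.* We show that $L_m\approx L$. Apply Lemma 1 to the auxiliary sample, with $N=m$ and $Z=(X,\delta)$ or $Z=(X,\delta',\delta'')$. As in Step 1, it gives $\Sigma_{W,m}\approx\Sigma_W$ and $\Sigma_{XW,m}\approx\Sigma_{XW}$, the matrix $\Sigma_{XW}=L\Sigma_W$ being bounded by (A2). Hence $L_m=\Sigma_{XW,m}\Sigma_{W,m}^{-1}\approx L$. ∎

**Proof of Theorem 2.** Let $N=n$ and $L_m=L$ in case (i), and let $N=m$ in case (ii). Put $\rho=p^{2/3}/\sqrt N$, so that $\rho^2=o(N^{-1/2})$. A vector is called $O_P(\rho)$ if its norm is.

*Step 1.* We record two population identities. By (1.1) and (1.2), $\Gamma\Sigma_X=\Sigma_WL^\tau$. Hence
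$$E(W\mid Y)=\Sigma_WL^\tau h(Y),\qquad h(Y)=\Sigma_X^{-1}E(X\mid Y).$$
By (2.3) and the tower property, $h(Y)\in\mathcal S_{Y|X}$, as in Li (1991). Therefore $E(u^\tau W\mid Y)=e^\tau h(Y)=0$, and so $C^*u=0$.

Moreover, every $V(y)$ lies in the column space of $\Sigma_WL^\tau$, on which $\Sigma_WL^\tau\Sigma_U^{-1}L$ acts as the identity. Thus $Vv=\Sigma_WL^\tau\Sigma_U^{-1}Mb$. We conclude that
$$Vu=0,\qquad Vv=\lambda\Sigma_Wv. \tag{A.4}$$
These give $u^\tau\Sigma_Wv=0$, and hence $E\psi=0$. Also, $E\chi=b^\tau(\Sigma_{XW}-L\Sigma_W)u=0$.

*Step 2.* We bound the estimation errors in fixed directions. Write $A_n\simeq A$ if $\|A\|_{op}=O(1)$, $\|A_n-A\|_{op}=o_P(1)$, and both $A_n-A$ and its adjoint send every bounded nonrandom sequence of vectors to $O_P(\rho)$. By (A.3), this relation has the same closure properties as $\approx$.

Let $Z$ be $(W,\phi)$ or, in case (ii), one of the vectors in Step 3 of the preceding proof. Its covariance operator is bounded, and $E\|Z\|^8=O(p^4)$. For bounded $t$, splitting according to whether $\|Z\|^2\le p^{4/3}$ gives
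$$E\big(\langle t,Z\rangle^2\|Z\|^2\big)\le p^{4/3}E\langle t,Z\rangle^2+p^{-8/3}\|t\|^2E\|Z\|^8=O(p^{4/3}).$$
Also $E\|Z\|^4/N\to0$, and the sample mean of $Z$ has squared norm $O_P(p/N)$. Chebyshev's inequality now shows that the sample second moment and the sample covariance of $Z$ are both $\simeq E(Z\otimes Z)$.

By (A.2), $\kappa_n=O_P(n^{-1/2})$. So the matrix (2.2) has norm $O_P(p/\sqrt n)=o_P(1)$, and it sends $t$ to a vector of norm at most
$$\kappa_n\{\mathrm{tr}(\Sigma_{W,n})\;t^\tau\Sigma_{W,n}t\}^{1/2}=O_P(\rho).$$
Consequently $V_n\simeq V$, $L_m\simeq L$, $\widehat M\simeq M$ and $\widehat\Sigma\simeq\Sigma_U$.

*Step 3.* We linearize the eigenvector, using a residual bound in the manner of Davis and Kahan (1970). Let $(\hat\lambda_j,\hat b_j)$ be the eigenpairs of $\widehat\Sigma^{-1}\widehat M$, with the $\hat b_j$ orthonormal with respect to $\widehat\Sigma$. Writing $b=\sum_jc_j\hat b_j$, we have
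$$\sum_jc_j^2(\hat\lambda_j-\lambda)^2=\|\widehat\Sigma^{-1/2}(\widehat M-\lambda\widehat\Sigma)b\|^2=O_P(\rho^2),\qquad \sum_jc_j^2=b^\tau\widehat\Sigma b=1+O_P(\rho).$$
By the min-max principle, the eigenvalues are uniformly consistent. So (A5) yields $\sum_{j\ne i}c_j^2=O_P(\rho^2)$ and $c_i=1+O_P(\rho)$. It follows that $\hat\lambda_i-\lambda$ and $\hat b-b$ are $O_P(\rho)$.

Since $Ma=0$, $\Sigma_Ua=e$ and $(\widehat M-\hat\lambda_i\widehat\Sigma)\hat b=0$,
$$\hat\lambda_i\,e^\tau\hat b=a^\tau\{(\widehat M-M)-\hat\lambda_i(\widehat\Sigma-\Sigma_U)\}\hat b.$$
The row vector multiplying $\hat b$ on the right is $O_P(\rho)$. We may thus replace $(\hat\lambda_i,\hat b)$ by $(\lambda,b)$ on the right, and $\hat\lambda_i$ by $\lambda$ on the left, at a cost of $O_P(\rho^2)$. With $H_n=V_n-\lambda\Sigma_{W,n}$ and $\Delta=L_m-L$, this gives
$$\lambda\,e^\tau\hat b=(u+\Delta^\tau a)^\tau H_n(v+\Delta^\tau b)+O_P(\rho^2).$$
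By (A.4) and Step 2, the vectors $H_nv$, $H_nu+\lambda\Sigma_Wu$, $\Delta^\tau a$ and $\Delta^\tau b$ are all $O_P(\rho)$. Hence
$$e^\tau\hat b=\lambda^{-1}u^\tau H_nv-b^\tau\Delta\Sigma_Wu+O_P(\rho^2). \tag{A.5}$$

*Step 4.* We evaluate the two terms of (A.5). The second vanishes in case (i). In case (ii), replacing $\Sigma_W$ by $\Sigma_{W,m}$ in it costs $O_P(\rho^2)$, and
$$b^\tau\Delta\Sigma_{W,m}u=b^\tau(\Sigma_{XW,m}-L\Sigma_{W,m})u=E_m(\chi)+O_P(1/m).$$
The last error consists of products of sample means.

For the first term, put $\bar d_l=n^{-1}\sum_jd_{jl}$. By (2.2),
$$u^\tau(V_n-C_nC_n^*)v=\frac1n\sum_lQ_l\,v^\tau\tilde w_l,\qquad Q_l=\frac1n\sum_j(d_{jl}-\bar d_l)\,u^\tau w_j.$$
Given the responses, the $u^\tau w_j$ are independent and, by Step 1, centered. The conditional mean of every $Q_l^2$ is therefore at most
$$4\kappa_n^2n^{-2}\sum_jE\{(u^\tau w_j)^2\mid y_j\}=O_P(n^{-2}).$$
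By the Cauchy–Schwarz inequality, $u^\tau(V_n-C_nC_n^*)v=O_P(1/n)$.

Next, $C^*u=0$ and $C_n\simeq C$ give $u^\tau C_nC_n^*v=u^\tau C_nC^*v+O_P(\rho^2)$. Here $u^\tau C_nC^*v$ is the sample covariance of $u^\tau W$ and $\langle\phi,C^*v\rangle=g(Y)$. Dropping products of sample means, which are $O_P(1/n)$, we obtain
$$\lambda^{-1}u^\tau H_nv=E_n(\psi)+O_P(\rho^2).$$
Substitution in (A.5) completes the proof. ∎

**Proof of Corollary 1.** The limits follow from Theorem 2 and the Lindeberg–Feller theorem. The function $g$ is bounded, so (A4) gives $E\psi^4=O(p^4)$ and $E\chi^4=O(p^4)$. The Lindeberg expressions are therefore $O(p^4/n)$ and $O(p^4/m)$, which proves the last assertion. ∎
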